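\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\NE}{\bar{\mathbf{x}}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\At}{\tilde{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Nk}{\mathcal{N}_k}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\artanh}{artanh}

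\title{Stability of Multi-Agent Learning: Sharp Exploration Thresholds\\ in Network Games at Every Learning Rate and Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Q-Learning is known to converge in network games once exploration exceeds a bound set by the network and by the distance of each pairwise game from zero-sum. That guarantee concerns a continuous-time limit with instantaneous feedback, and it can fail for the algorithm itself. We prove a condition for exponential convergence to a unique equilibrium in any network game, in both discrete and continuous time, with agent-dependent learning rates and edge-dependent delays. The condition does not involve the number of agents, and in the undelayed limit it requires at most half the exploration of the earlier bound. We also show that it is sharp. For every learning rate, every delay and every two-action edge game, it is the exact worst-case threshold over networks of a given even degree. As a consequence, we determine precisely when a finite learning rate and a delay cost no additional exploration in these games.
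\end{abstract}

\section{Introduction}

When several agents learn at once, each one changes the problem that the others are trying to solve. The resulting feedback can produce cycles and chaos even in small games \cite{sato}, and studies of random games indicate that such behaviour becomes more common as players are added \cite{sanders}. It is therefore useful to know how much exploration will bring a large system to equilibrium.

Hussain, Leonte, Belardinelli and Piliouras \cite{source} answered this question for games played on a network with adjacency matrix $G$. They proved that the Q-Learning dynamics converge to a unique equilibrium if every exploration rate satisfies
\begin{equation}\label{eq:old}
T_k>\tfrac12\,\delta_S\norm{G}_\infty,\qquad \delta_S=\max_{(k,l)\in\mathcal E}\norm{A^{kl}+(A^{lk})^\top}_2 .
\end{equation}
The bound does not refer to the number of agents, and it charges nothing for the zero-sum part of an interaction.

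The second feature, however, depends on an idealisation. The dynamics in question arise when learning rates tend to zero and rewards arrive immediately. The algorithm, which is what the experiments of \cite{source} simulate, takes finite steps, and on a communication network it may also act on old information. Both effects turn competition into a source of instability, which no condition on $\delta_S$ alone can detect.

\paragraph{Model and Contributions} We study the Q-Learning algorithm and its continuous-time counterpart in arbitrary network games. Learning rates may differ between agents and are at most $\alpha$. Delays may differ between edges and directions, and each round trip takes at most $2d$. We define an explicit coefficient $\delta_{\alpha,d}$ and prove exponential convergence to a unique equilibrium whenever
\[
T_k>\tfrac14\,\delta_{\alpha,d}\norm{G}_2
\]
(Theorem~\ref{thm:main}). In the setting of \cite{source} one has $\delta_{\alpha,d}\le\delta_S$, so this contains and tightens \eqref{eq:old}.

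We then show that the condition is exact for every $(\alpha,d)$ (Theorem~\ref{thm:sharp}). It is attained by coordination games on every network, by Matching Pennies on every bipartite network, and by \emph{every} two-action edge game on suitable regular networks of every even degree. Finally, for two-action edge games we characterise the pairs $(\alpha,d)$ at which the threshold is the same as in the idealised dynamics (Corollary~\ref{cor:explicit}).

\paragraph{Related Work} The continuous-time model of Q-Learning comes from \cite{satocrutchfield,tuyls}. It converges in network zero-sum games at any positive exploration rates \cite{leonardos}, and in general games given enough exploration \cite{gaopavel,hussain}. After \cite{source}, the same authors replaced $\norm G_\infty$ by $\norm G_2$ in \eqref{eq:old} when all edges carry the same bimatrix game, and added a condition based on influence bounds \cite{aamas}. Random networks are treated in \cite{random}. The convergence guarantees in these papers are for continuous time without delay.

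Wang \cite{wang} proved a contraction condition for logit responses with the optimal constant, by projecting payoffs onto the tangent space of the simplex, where entropy has curvature at least two. Our constant $\frac14$ rests on the same two facts, and we claim no novelty for them. Contraction, however, does not distinguish zero-sum from identical-interest payoffs. In discrete time, Sokota et al.\ \cite{sokota} give a sufficient step size for magnetic mirror descent, which includes our algorithm without delay, in monotone games. Ao, Cen and Chi \cite{ao} give sufficient step sizes for an optimistic algorithm with delays in zero-sum polymatrix games. With two actions per agent our model is a delayed Hopfield network. For symmetric weights, its linear stability was studied in \cite{marcus}, and a sufficient condition for global convergence was given in \cite{ye}.

Our proof uses the multipliers of O'Shea, Zames and Falb \cite{oshea,zamesfalb}, which were applied to optimisation algorithms in \cite{lessard}. Tailored multipliers have been used to reach the linear stability limit for some scalar systems with delay, although this is not possible in general; see \cite{heath}. The role of round-trip times is familiar from linear analyses of congestion control \cite{johari}. Our contribution to this method is a choice of multiplier that is independent of the payoffs and yet attains the linear stability limit for all two-action edge games at once. We know of no earlier sharp condition for general-sum network games as a function of the learning rate or of the delay.

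\section{Preliminaries}

Section~\ref{sec:game} fixes the class of games and Section~\ref{sec:learning} the learning rules. Section~\ref{sec:freq} introduces the curve in terms of which our condition is stated.

\subsection{Game Model}\label{sec:game}

A network polymatrix game has agents $k=1,\dots,N$ placed on a simple undirected graph with edge set $\mathcal E$ and adjacency matrix $G$. We write $\Nk$ for the neighbours of $k$. Agent $k$ plays a probability vector $\x_k\in\R^{n_k}$ and earns $\sum_{l\in\Nk}\x_k\cdot A^{kl}\x_l$. Let $\sigma(q)_i=e^{q_i}/\sum_je^{q_j}$, let $T_k>0$ be the exploration rate of agent $k$, and put $\T=\operatorname{diag}(T_1,\dots,T_N)$.

\begin{definition}[Quantal Response Equilibrium (QRE)]
A profile $\NE$ is a QRE if $\NE_k=\sigma(\bar Q_k/T_k)$ for all $k$, where $\bar Q_k=\sum_{l\in\Nk}A^{kl}\NE_l$.
\end{definition}

A QRE exists by Brouwer's theorem. Let $\Pi$ denote, in any dimension, the orthogonal projection onto vectors whose entries sum to zero. The \emph{centred} payoff matrices are $\At^{kl}=\Pi A^{kl}\Pi$. If $k$ and $l$ have two actions each, then $\At^{kl}=a\Pi$ and $\At^{lk}=b\Pi$ for some reals $a,b$, and we say that the edge has \emph{type} $(a,b)$.

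\subsection{Learning Model}\label{sec:learning}

Agent $k$ holds a vector $Q_k$ of Q-values and plays $\x_k=\sigma(Q_k/T_k)$. It has learning rate $\alpha_k$, and rewards from neighbour $l$ reach it after a constant delay $d_{kl}\ge0$. The \emph{algorithm} and the \emph{flow} are, respectively,
\begin{align}
Q_k(t+1)&=(1-\alpha_k)Q_k(t)+\alpha_k\sum_{l\in\Nk}A^{kl}\x_l(t-d_{kl}),\tag{QL}\label{eq:QL}\\
\dot Q_k(t)&=-\alpha_kQ_k(t)+\alpha_k\sum_{l\in\Nk}A^{kl}\x_l(t-d_{kl}).\tag{QF}\label{eq:QF}
\end{align}
The parameters are \emph{$(\alpha,d)$-admissible} if $0<\alpha_k\le\alpha$ for every agent and $d_{kl}+d_{lk}\le2d$ on every edge. For the algorithm we require $\alpha\le1$ and that $2d$ and all delays are integers. An initial condition specifies $Q$ on $[-2d,0]$, continuously in the case of the flow.

Without delay, \eqref{eq:QL} is the update described in \cite{source}. Without delay and with $\alpha_k=T_k$, differentiating $\x_k$ along \eqref{eq:QF} gives
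\[
\frac{\dot x_{ki}}{x_{ki}}=r_{ki}-\x_k\cdot r_k+T_k\sum_jx_{kj}\ln\frac{x_{kj}}{x_{ki}},\qquad r_k=\sum_{l\in\Nk}A^{kl}\x_l .
\]
These are the Q-Learning dynamics, on the interior of the strategy space, to which \eqref{eq:old} applies.

\subsection{Frequency Response and Q-Learning}\label{sec:freq}

To treat both models together, we set
\[
\begin{array}{llll}
\epsilon=1, & p(\omega)=1-e^{-i\omega}, & \I=[0,\pi] & \text{for the algorithm},\\
\epsilon=0, & p(\omega)=i\omega, & \I=[0,\infty) & \text{for the flow},
\end{array}
\]
and we call the case $\epsilon=d=0$ the \emph{undelayed flow}. Put
\[
\lambda=\frac1\alpha-\epsilon,\qquad \mu=\frac{\alpha d}{1+\alpha d}\,\lambda,\qquad P(\omega)=e^{i\omega(d+\epsilon)}\bigl(1+\lambda p(\omega)\bigr).
\]
A learner with rate $\alpha$ and delay $d$ turns the reward signal $e^{i\omega t}$ into the Q-value $e^{i\omega t}/P(\omega)$. Since $-ip'=1-\epsilon p$, we have
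\begin{equation}\label{eq:normal}
-iP'(\omega)=(d+1/\alpha)\,e^{i\omega(d+\epsilon)}\bigl(1+\mu p(\omega)\bigr).
\end{equation}

\begin{definition}[Phase and Margin]
For $\omega\in\I$, and with the principal value of the argument, let
\[
\psi(\omega)=\omega(d+\epsilon)+\arg\bigl(1+\mu p(\omega)\bigr),\qquad h(\omega)=\re\bigl(e^{-i\psi(\omega)}P(\omega)\bigr).
\]
\end{definition}

By \eqref{eq:normal}, $e^{i\psi}$ is a unit normal to the curve $P$, and $h$ is the distance from the origin to the tangent line. The next lemma is proved in Appendix~\ref{app:main}.

\begin{lemma}\label{lem:curve}
On $\I$, the function $h$ is nondecreasing with $h(0)=1$, and $\psi(\omega)\ge\omega d$ with $\psi(0)=0$. For the undelayed flow, $\psi\equiv0$ and $h\equiv1$. In every other case $\psi'>0$, and $\psi=\pi/2$ at an interior point of $\I$.
\end{lemma}

\section{Convergence of Q-Learning in Network Games}

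The coefficient $\delta_S$ compares the two payoff matrices of an edge directly. Finite steps and delays shift the responses of the two agents in phase, so we compare the matrices after a phase shift and discount by the margin available at that phase.

\begin{definition}[Dynamic Interaction Coefficient]
For an edge $(k,l)$ let
\[
\delta^{kl}(\phi)=\bigl\lVert e^{-i\phi}\At^{kl}+e^{i\phi}(\At^{lk})^\top\bigr\rVert_2,\qquad
\gamma_{kl}=\sup_{\omega\in\I}\frac{\delta^{kl}(\psi(\omega))}{h(\omega)}.
\]
Let $\Gamma$ be the symmetric matrix with entries $\gamma_{kl}$ on edges and zero elsewhere, and let $\delta_{\alpha,d}=\max_{(k,l)\in\mathcal E}\gamma_{kl}$.
\end{definition}

\begin{theorem}\label{thm:main}
Consider a network game in which $\T-\frac14\Gamma$ is positive definite. This holds in particular if, for all agents $k$,
\begin{equation}\label{eq:main}
T_k>\tfrac14\,\delta_{\alpha,d}\norm G_2 .
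\end{equation}
Then the game has a unique QRE $\NE$. For all $(\alpha,d)$-admissible parameters and all initial conditions, the deviations $\y_k=\Pi(Q_k-\bar Q_k)/T_k$ satisfy
\begin{equation}\label{eq:rate}
2\norm{\x(t)-\NE}_2\le\norm{\y(t)}_2\le Ce^{-ct}\sup_{-2d\le s\le0}\norm{\y(s)}_2\qquad(t\ge0).
\end{equation}
The constants $C,c>0$ depend only on $\alpha$, $d$, $\min_k\alpha_k$, $\max_kT_k$, the least eigenvalue $\eta$ of $\T-\frac14\Gamma$, and $\Lambda=\norm G_2\max_{k,l}\norm{\At^{kl}}_2$.
\end{theorem}

The proof is in Appendix~\ref{app:main}, and its outline is as follows. A monotonicity argument pairs each agent's current strategy with its current reward. We instead pair the strategy with an exponentially weighted average of past rewards, whose mean lag is $\mu$. Convexity of the log-sum-exp function bounds this pairing from below by a quadratic form. The lag $\mu$ is chosen so that, at each frequency, the resulting inequality describes a tangent half-plane of the curve $P$. This is why nothing is lost relative to linear stability. Slower learners and shorter round trips only improve the inequality.

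For the undelayed flow, $\gamma_{kl}=\delta^{kl}(0)\le\delta_S$. Since $\norm G_2\le\norm G_\infty$, the right side of \eqref{eq:main} is then at most half that of \eqref{eq:old}. The next result shows that no further reduction is possible, at any learning rate or delay.

\begin{theorem}\label{thm:sharp}
Fix either learning model and any $(\alpha,d)$.
\begin{enumerate}
\item[(i)] On any network, choose weights $\gamma_{kl}=\gamma_{lk}\ge0$ on the edges. The two-action coordination game $A^{kl}=\frac12\gamma_{kl}\Pi$ has these weights as its coefficients. It has at least three QRE if $\T-\frac14\Gamma$ has a negative eigenvalue.
\item[(ii)] On any bipartite network, consider Matching Pennies, with $A^{kl}=\Pi=-A^{lk}$ for $k$ on the first side. If $T_k=T<\frac14\delta_{\alpha,d}\norm G_2$ for all $k$, then the uniform QRE is linearly unstable for some admissible parameters.
\item[(iii)] Take any type $(a,b)$, with coefficient $\gamma$, any even degree $\Delta\ge2$ and any $0<T<\frac14\gamma\Delta$. There are arbitrarily large connected $\Delta$-regular networks with the game $(a\Pi,b\Pi)$ on each edge, and admissible parameters, for which the following holds. When $T_k=T$ for all $k$, the uniform profile is a QRE, and some trajectory does not converge to it.
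\end{enumerate}
\end{theorem}

A $\Delta$-regular network has $\norm G_2=\Delta$, so (iii) matches \eqref{eq:main} for each type separately. To make the coefficient more explicit, define
\[
\kappa=\sup_{\omega\in\I}\frac{|\sin\psi(\omega)|}{h(\omega)},\qquad \theta=1-\frac{1-\epsilon\alpha}{(1+\alpha d)^2}.
\]

\begin{corollary}\label{cor:explicit}
\begin{enumerate}
\item[(i)] Every edge satisfies $\gamma_{kl}\le\delta^{kl}(0)+\kappa\,\delta^{kl}(\pi/2)$, and $\kappa^2\le\theta\le\alpha(\epsilon+2d)$. Thus, with $\delta_Z=\max_{(k,l)\in\mathcal E}\norm{A^{kl}-(A^{lk})^\top}_2$, Q-Learning converges if, for all $k$,
\[
T_k>\tfrac14\Bigl(\delta_S+\sqrt{\alpha(\epsilon+2d)}\;\delta_Z\Bigr)\norm G_2 .
\]
\item[(ii)] A zero-sum edge has $\gamma_{kl}=2\kappa\norm{\At^{kl}}_2$. For the algorithm without delay, $\kappa=\sqrt{\alpha/(2-\alpha)}$. For the flow, $\kappa=\sin\vartheta$, where $\vartheta\in[0,\pi/2)$ solves $\vartheta\tan\vartheta=\alpha d$.
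\item[(iii)] An edge of type $(a,b)$ has $\gamma_{kl}\ge|a+b|$, with equality if and only if $(a+b)^2\ge\theta(a-b)^2$.
\end{enumerate}
\end{corollary}

The proof of Theorem~\ref{thm:main} gives two further conditions. The first is suited to many actions, and the second allows cancellation between edges. Write $\osc M=\max_{i,i',j,j'}|M_{ij}-M_{ij'}-M_{i'j}+M_{i'j'}|$.

\begin{proposition}\label{prop:variants}
\begin{enumerate}
\item[(i)] In Theorem~\ref{thm:main}, the coefficient of any edge may be replaced by $\frac12(\osc A^{kl}+\osc A^{lk})$. If $d=0$ and $\epsilon\alpha<1$, it may also be replaced by
\[
\tfrac12\osc\bigl(A^{kl}+(A^{lk})^\top\bigr)+\tfrac12\sqrt{\tfrac{\epsilon\alpha}{2(1-\epsilon\alpha)}}\,\osc\bigl(A^{kl}-(A^{lk})^\top\bigr).
\]
\item[(ii)] Suppose that all delays equal $d$ and $\alpha_k\le\alpha$. Let $H$ have blocks $\At^{kl}/(2\sqrt{T_kT_l})$ on edges and zero elsewhere, and let $W=\{v^*Hv:\norm v_2=1\}$ be its complex numerical range. Suppose that, for some $\varrho\in[0,1)$, we have $\re(e^{-i\psi(\omega)}w)\le\varrho\,h(\omega)$ for all $w\in W$ and $\omega\in\I$. Then the QRE is unique and \eqref{eq:rate} holds for some $C,c>0$.
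\end{enumerate}
\end{proposition}

\begin{remark}
Multiplying one agent's payoffs, Q-values and exploration rate by a positive number leaves all strategies unchanged. With this freedom, Proposition~\ref{prop:variants} also improves three other known conditions.

The influence condition of \cite{aamas} is $T_k>\delta_k|\Nk|$, where $\delta_k>0$ bounds all differences $|A^{kl}_{ij}-A^{kl}_{ij'}|$. After dividing by $\delta_k$, the first coefficient in (i) is at most $2$. By diagonal dominance, $T_k>\frac12\delta_k|\Nk|$ suffices.

The contraction condition of \cite{wang} says that $\norm H_2<1$ after dividing by $T_k$. It implies the hypothesis of (ii) because $h\ge1$. For the algorithm without delay, $\psi(\omega)=\omega$ and $\alpha h(\omega)=1-(1-\alpha)\cos\omega$, so (ii) asks only that $W$ lie in the disc $|1-\alpha+\alpha w|<1$.

For a two-player zero-sum game with $L=\max_{i,j}|A_{ij}|$, the condition of \cite{sokota} reads $\alpha/(1-\alpha)\le T^2/L^2$. The second coefficient in (i) allows $\alpha/(1-\alpha)<2T^2/L^2$.
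\end{remark}

\paragraph{Discussion} In \eqref{eq:main} the network enters only through $\norm G_2$. On networks of bounded degree, a fixed exploration rate therefore stabilises the algorithm for any number of agents, and the learning rate need not shrink as the network grows. The cost of finite steps and delays falls on the competitive part of the game. For two-action edges it appears abruptly: the threshold is exactly that of the idealised dynamics until $\theta$ reaches $(a+b)^2/(a-b)^2$, and is strictly larger afterwards. Without delay, $\theta$ is simply the learning rate of the algorithm.

Sharpness is meant in the sense of Theorem~\ref{thm:sharp}. A particular game on a particular network may converge with less exploration.

\section{Examples}

We evaluate the bound on the games used in \cite{source}, and on one further game. All values are calculated rather than simulated. We use a ring, so that $\norm G_2=\norm G_\infty=2$ and \eqref{eq:old} reads $T>\delta_S$.

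\paragraph{Mismatching and Chakraborty Games} Each agent is paid only against its predecessor, through $\left(\begin{smallmatrix}0&1\\2&0\end{smallmatrix}\right)$ or $\left(\begin{smallmatrix}1&7\\8.5&0\end{smallmatrix}\right)$. The types are $(-1.5,0)$ and $(-7.25,0)$. Since $\theta\le1$, Corollary~\ref{cor:explicit}(iii) gives convergence for $T>0.75$ and $T>3.625$ respectively, at every learning rate and delay. Condition \eqref{eq:old} requires $T>2$ and, approximately, $T>8.67$.

\paragraph{Network Shapley Game} Here $A^{kl}=I+\beta R$ and $(A^{lk})^\top=R-\beta I$, where $R$ is a cyclic permutation of three actions. Diagonalising $R$ gives $\delta^{kl}(0)^2=1+3\beta^2$ and $\delta^{kl}(\pi/2)^2=3+\beta^2$. For $\beta=0.2$ it suffices that $T>0.53+0.88\kappa$. As $\kappa\le1$, this is always below the value $2$ in \eqref{eq:old}.

\paragraph{Network Sato Game} The two matrices are Rock-Paper-Scissors with diagonal entries $0.1$ and $-0.05$. Then $\delta^{kl}(0)=0.05$ and $\delta^{kl}(\pi/2)^2=12+0.15^2$, so $T>0.025+1.74\kappa$ suffices. For the undelayed flow $\kappa=0$, and the bound is half of \eqref{eq:old}.

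\paragraph{Stability Boundary} For the edge game $(3\Pi,-2\Pi)$, condition \eqref{eq:old} is $T>1$. For the algorithm without delay, the exact worst-case boundary over rings is $T=\frac12$ for every $\alpha\le\frac1{25}$, and it is strictly higher for larger $\alpha$. At $\alpha=1$ we have $h\equiv1$ and $\gamma=5$, so the boundary is $T=\frac52$. Thus \eqref{eq:old} is conservative at small learning rates and insufficient at large ones.

\section{Conclusion}

We have given a convergence condition for Q-Learning in arbitrary network games which covers the algorithm as well as its continuous-time limit, and which allows unequal learning rates and delays. It tightens the known bound where that bound applies, and it is the exact worst-case threshold for every two-action edge game.

It remains open to find the exact threshold for each individual edge game with three or more actions. Like \cite{source}, we have assumed that agents observe expected rewards. Sampled rewards and delays that change over time are natural next cases.

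\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\paragraph{Preliminaries} For real $\omega$ define the even function
\[
m(\omega)=\re\frac{1+\lambda p(\omega)}{1+\mu p(\omega)},\qquad\text{so that }h=m\,|1+\mu p|\text{ on }\I .
\]

\begin{proof}[Proof of Lemma~\ref{lem:curve}]
For real $\omega$ we have $2\re p=\epsilon|p|^2$. Hence
\[
|1+\mu p|^2=1+b_2|p|^2,\qquad m=\frac{1+b_1|p|^2}{1+b_2|p|^2},
\]
where $b_1=\lambda\mu+\epsilon(\lambda+\mu)/2$ and $b_2=\mu^2+\epsilon\mu$. Since $\lambda\ge\mu\ge0$, we have $b_1\ge b_2\ge0$. As $|p|$ increases on $\I$, both factors of $h$ are nondecreasing and start at $1$. In particular $m\ge1$.

Next, $\im p\ge0$ on $\I$, which gives $\psi\ge\omega d$. Differentiation gives
\[
\psi'=d+(\epsilon+\mu)\re\frac1{1+\mu p},
\]
which is positive unless $\epsilon=d=0$. For the algorithm $\psi(\pi)\ge\pi$, and for the flow with $d>0$ the function $\psi$ is unbounded. For the undelayed flow $\mu=b_1=0$, so $\psi\equiv0$ and $h\equiv1$.
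\end{proof}

A \emph{signal} is a real vector-valued function in $L^2(\mathbb Z)$ for the algorithm, or in $L^2(\R)$ for the flow. Integrals over $\mathbb Z$ are sums. We write $\langle\cdot,\cdot\rangle$ and $\norm\cdot$ for the inner product and norm of signals, and $\norm v_{(1)}^2=\int\norm{v(t)}_1^2\,dt$. Let $(\tau_sv)(t)=v(t-s)$, and let $\partial$ be $I-\tau_1$ for the algorithm and the time derivative for the flow. Under the unitary Fourier transform $v\mapsto\hat v$, these operators become multiplication by $e^{-i\omega s}$ and by $p(\omega)$, with $\omega\in\I\cup-\I$.

Let $K$ be the operator with symbol $1/(1+\mu p)$. Explicitly, $K=\mathbb E\,\tau_S$, where $S\ge0$ has mean $\mu$ and is geometric for the algorithm and exponential for the flow ($S=0$ if $\mu=0$). Thus $K$ is causal, meaning that $(Kv)(t)$ depends only on values up to time $t$, and it increases neither of the two norms. Put $\lambda_k=1/\alpha_k-\epsilon\ge\lambda$. Our multiplier is
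\[
M_k=K(I+\lambda_k\partial)=I+(\lambda_k-\mu)K\partial,
\]
except for the undelayed flow, where we set $M_k=I$. Outside that case,
\begin{equation}\label{eq:Kd}
K\partial=\mu^{-1}\,\mathbb E(I-\tau_S)\ \text{ if }\mu>0,\qquad K\partial=I-\tau_1\ \text{ if }\mu=0 .
\end{equation}

Fix any QRE $\NE$ and define
\[
f_k(y)=\ln\sum_i\bar x_{ki}e^{y_i}-\NE_k\cdot y,\qquad \nabla f_k(y)=\sigma(\bar Q_k/T_k+y)-\NE_k .
\]
The following is a form of the Zames--Falb inequality \cite{zamesfalb}, which we prove for completeness.

\begin{lemma}\label{lem:ZF}
Let $\y_k$ be a signal, let $\z_k(t)=\nabla f_k(\y_k(t))$, and let $D_k=\langle M_k\y_k,\z_k\rangle$. Then $2\norm{\z_k(t)}_2\le\norm{\y_k(t)}_2$, and
\[
D_k\ge2\int m\,\norm{\hat\z_k}_2^2\,d\omega\ge2\norm{\z_k}^2,\qquad D_k\ge\norm{\z_k}_{(1)}^2 .
\]
For the algorithm with $d=0$, moreover, $D_k\ge\norm{\z_k}_{(1)}^2+\frac\lambda2\norm{\partial\z_k}_{(1)}^2$.
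\end{lemma}

\begin{proof}
We drop the index $k$ from $f,\y,\z$. For vectors $y,y'$ with gradients $z,z'$, direct calculation and Pinsker's inequality give
\begin{equation}\label{eq:pinsker}
f(y')-f(y)-z\cdot(y'-y)=\mathrm{KL}(\NE_k+z\,\Vert\,\NE_k+z')\ge\tfrac12\norm{z-z'}_1^2 .
\end{equation}
If the entries of $v$ sum to zero, then $\norm v_\infty\le\frac12\norm v_1$, so $\norm v_1^2\ge2\norm v_2^2$. Applying \eqref{eq:pinsker} to $(y,0)$ and to $(0,y)$ gives
\[
y\cdot z\ge\norm z_1^2\ge2\norm z_2^2,\qquad 0\le f(y)\le y\cdot z .
\]
Hence $2\norm z_2\le\norm y_2$ and $f(y)\le\frac12\norm y_2^2$. So $\z$ is a signal, $f(\y(\cdot))$ is integrable, and $\langle\y,\z\rangle\ge\norm\z_{(1)}^2\ge2\norm\z^2$. This settles the undelayed flow, where $m\equiv1$.

Now apply \eqref{eq:pinsker} to $(\y(t),\y(t-s))$ and integrate over $t$. The terms in $f$ cancel, leaving
\[
\langle(I-\tau_s)\y,\z\rangle\ge\tfrac12\norm{\z-\tau_s\z}_{(1)}^2\ge\norm{\z-\tau_s\z}^2=2\langle(I-\tau_s)\z,\z\rangle .
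\]
By \eqref{eq:Kd}, $\langle K\partial\y,\z\rangle\ge2\langle K\partial\z,\z\rangle\ge0$. Since $\lambda_k\ge\lambda\ge\mu$,
\[
D_k\ge\langle\y,\z\rangle+(\lambda-\mu)\langle K\partial\y,\z\rangle\ge2\bigl\langle(I+(\lambda-\mu)K\partial)\z,\z\bigr\rangle=2\int m\,\norm{\hat\z}_2^2\,d\omega .
\]
The two bounds involving $\norm\cdot_{(1)}$ follow from the first inequality in this line. For the last of them, note that $d=0$ gives $\mu=0$ and $K\partial=I-\tau_1$.
\end{proof}

The next lemma bounds the contribution of a single edge.

\begin{lemma}\label{lem:edge}
For signals as in Lemma~\ref{lem:ZF}, and an edge with $d_{kl}+d_{lk}\le2d$,
\[
B_{kl}:=\langle\z_k,\At^{kl}K\tau_{d_{kl}+\epsilon}\z_l\rangle+\langle\z_l,\At^{lk}K\tau_{d_{lk}+\epsilon}\z_k\rangle\le\tfrac12\gamma_{kl}\sqrt{D_kD_l}.
\]
\end{lemma}

\begin{proof}
By Parseval's identity, $B_{kl}=\int\hat\z_k^*\,\Theta(\omega)\hat\z_l\,d\omega$, where $\Theta(-\omega)$ is the entrywise conjugate of $\Theta(\omega)$ and, for $\omega\in\I$,
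\[
\Theta(\omega)=\frac{e^{-i(\chi+\omega d_{kl})}\At^{kl}+e^{i(\chi+\omega d_{lk})}(\At^{lk})^\top}{|1+\mu p(\omega)|},\qquad\chi=\psi(\omega)-\omega d\ge0 .
\]
Removing the unimodular factor $e^{i\omega(d_{lk}-d_{kl})/2}$ shows that the numerator has norm $\delta^{kl}(\phi)$, where $\phi=\chi+\omega(d_{kl}+d_{lk})/2\in[0,\psi(\omega)]$. By continuity, $\phi=\psi(\omega')$ for some $\omega'\in[0,\omega]$. Lemma~\ref{lem:curve} then gives
\[
\delta^{kl}(\phi)\le\gamma_{kl}h(\omega')\le\gamma_{kl}h(\omega).
\]
Thus $\norm{\Theta(\omega)}_2\le\gamma_{kl}m(\omega)$, and $B_{kl}\le\gamma_{kl}\int m\norm{\hat\z_k}_2\norm{\hat\z_l}_2\,d\omega$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:ZF} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Entrywise $0\le\Gamma\le\delta_{\alpha,d}G$, so $\norm\Gamma_2\le\delta_{\alpha,d}\norm G_2$ and \eqref{eq:main} implies $\eta>0$. Also $T_k\ge\eta$, because $\Gamma$ has zero diagonal. Below, $C$ denotes constants that depend only on the quantities listed in the theorem.

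Along a trajectory put $\z_k=\x_k-\NE_k=\nabla f_k(\y_k)$. The first inequality of \eqref{eq:rate} is the pointwise bound in Lemma~\ref{lem:ZF}. In both models,
\begin{equation}\label{eq:dev}
T_k(I+\lambda_k\partial)\y_k=\sum_{l\in\Nk}\At^{kl}\tau_{d_{kl}+\epsilon}\z_l\qquad(t>0).
\end{equation}
Extend $\y$ by its value at $-2d$ to earlier times. For integers $j\ge0$ let $Y_j$ be the supremum of $\norm{\y(t)}_2$ over $[j-2d-1,j]$.

\emph{Step 1: an energy inequality.} Fix $t_1>0$, and let $\y^\circ,\z^\circ$ equal $\y,\z$ on $(0,t_1]$ and vanish elsewhere. Then $\z_k^\circ=\nabla f_k(\y_k^\circ)$ at all times. Form $D_k$ and $B_{kl}$ from these signals. We claim that
\begin{equation}\label{eq:energy}
\sum_kT_kD_k\le\sum_{\{k,l\}\in\mathcal E}B_{kl}+CY_0\bigl(Y_0+\norm{\z^\circ}\bigr),
\end{equation}
where each edge is counted once.

For the undelayed flow, multiply \eqref{eq:dev} by $\z_k$, integrate over $(0,t_1]$ and sum over $k$. The claim follows because
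\[
\int_0^{t_1}\dot\y_k\cdot\z_k\,dt=f_k(\y_k(t_1))-f_k(\y_k(0))\ge-\tfrac12\norm{\y_k(0)}_2^2 .
\]

In every other case, let $\mathbf e$ be the unit impulse at time $\epsilon$, which for the flow is a Dirac mass. At all times up to $t_1$, equation \eqref{eq:dev} gives
\[
T_k(I+\lambda_k\partial)\y_k^\circ=\sum_{l\in\Nk}\At^{kl}\tau_{d_{kl}+\epsilon}\z_l^\circ+g_k+T_k\lambda_k\y_k(0)\,\mathbf e,
\qquad
g_k=\mathbf 1_{t>0}\sum_{l\in\Nk}\At^{kl}\tau_{d_{kl}+\epsilon}\bigl(\z_l\mathbf 1_{[-2d,0]}\bigr).
\]
For the flow this is an identity of distributions on $(-\infty,t_1)$. We have $\norm g\le\Lambda\norm{\z\mathbf 1_{[-2d,0]}}\le CY_0$. Also $\norm{K\mathbf e}\le C$, since $\mu>0$ for the flow with $d>0$. By causality we may apply $K$ to the identity. Pairing the result with $\z_k^\circ$, which vanishes after $t_1$, and summing over $k$ proves \eqref{eq:energy}.

\emph{Step 2: square integrability.} Let $\xi_k=\sqrt{D_k}$. Lemma~\ref{lem:edge} gives $\sum B_{kl}\le\frac14\xi^\top\Gamma\xi$. By Lemma~\ref{lem:ZF} and \eqref{eq:energy},
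\[
2\eta\norm{\z^\circ}^2\le\eta\norm\xi_2^2\le\xi^\top\bigl(\T-\tfrac14\Gamma\bigr)\xi\le CY_0\bigl(Y_0+\norm{\z^\circ}\bigr).
\]
Hence $\norm{\z^\circ}\le CY_0$ for every $t_1$, and so $\norm{\z\mathbf 1_{t>0}}\le CY_0$.

\emph{Step 3: exponential decay.} We follow the classical argument of Datko \cite{datko}. By Step 2, the right sides of \eqref{eq:dev} have joint $L^2$ norm at most $CY_0$ on $t>0$. By variation of constants, $\y_k$ is the sum of two terms. The first is $(1-\alpha_k)^t\y_k(0)$ or $e^{-\alpha_kt}\y_k(0)$. The second is the convolution of a probability kernel with the right side of \eqref{eq:dev} divided by $T_k$. Therefore $\norm{\y\mathbf 1_{t>0}}\le CY_0$. For the flow, \eqref{eq:dev} gives the same bound for $\dot\y$, and on each unit interval $\sup\norm\y_2^2\le\int(2\norm\y_2^2+\norm{\dot\y}_2^2)$.

In both models it follows that $\sum_{i\ge0}Y_i^2\le C_1Y_0^2$ for a constant $C_1>1$ of the same kind. The system is autonomous, so the tails $\Sigma_j=\sum_{i\ge j}Y_i^2$ satisfy
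\[
\Sigma_j\le C_1Y_j^2=C_1(\Sigma_j-\Sigma_{j+1}).
\]
Thus $Y_j^2\le\Sigma_j\le C_1(1-1/C_1)^jY_0^2$, which proves \eqref{eq:rate}. Finally, any QRE gives a constant trajectory. That trajectory converges to $\NE$, so the QRE is unique.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:variants}]
Only the estimate of $\sum B_{kl}$ in Step 2 changes.

(i) A vector $v$ whose entries sum to zero is $\frac12\norm v_1$ times a convex combination of differences of coordinate vectors. For two such vectors, $|v\cdot Mw|\le\frac14\osc(M)\norm v_1\norm w_1$. Centring does not change $\osc$. Since $D_k\ge\norm{\z_k}_{(1)}^2$, we obtain
\[
B_{kl}\le\tfrac14(\osc A^{kl}+\osc A^{lk})\sqrt{D_kD_l},
\]
which is Lemma~\ref{lem:edge} with the first coefficient.

If $d=0$, then $K=I$. Put $A_\pm=\frac12(\At^{kl}\pm(\At^{lk})^\top)$. The part of $B_{kl}$ involving $A_+$ is at most $\frac12\osc(A_+)\sqrt{D_kD_l}$, as above. The part involving $A_-$ vanishes for the flow. For the algorithm it equals
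\[
\langle\partial\z_k,A_-\z_l\rangle-\langle\z_k,A_-\partial\z_l\rangle\le\tfrac14\osc(A_-)\sqrt{2/\lambda}\,\sqrt{D_kD_l},
\]
by the last bound of Lemma~\ref{lem:ZF} and the Cauchy--Schwarz inequality in $\R^2$. Substituting $\lambda=(1-\alpha)/\alpha$ gives the second coefficient.

(ii) Let $v$ have blocks $\sqrt{T_k}\,\hat\z_k$. By Parseval's identity, conjugate symmetry and Lemma~\ref{lem:ZF},
\[
\sum B_{kl}=4\int_\I\frac{\re(e^{-i\psi}v^*Hv)}{|1+\mu p|}\,d\omega\le4\varrho\int_\I m\norm v_2^2\,d\omega\le\varrho\sum_kT_kD_k .
\]
Steps 2 and 3 now apply with $\eta=(1-\varrho)\min_kT_k$.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}

\paragraph{Preliminaries} For a type $(a,b)$ put $s_\pm=|a\pm b|$ and $\Omega=\conv\{a\zeta+b\bar\zeta:|\zeta|=1\}$. This is a filled ellipse, possibly degenerate, with real semi-axis $s_+$ and imaginary semi-axis $s_-$. Omitting edge indices,
\begin{equation}\label{eq:support}
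\delta(\phi)=|ae^{-i\phi}+be^{i\phi}|=\sqrt{s_+^2\cos^2\phi+s_-^2\sin^2\phi}=\max_{w\in\Omega}\re(e^{-i\phi}w).
\end{equation}
Taking $\omega=0$ in the definition of $\gamma$ shows that $\gamma\ge s_+$.

\begin{lemma}\label{lem:tangent}
If $\gamma>s_+$, then $ab<0$, the model is not the undelayed flow, and $\gamma P(\omega_0)\in\Omega$ for some $\omega_0\in\I$.
\end{lemma}

\begin{proof}
If $ab\ge0$ or $\psi\equiv0$, then $\delta(\psi)\le s_+$, and $h\ge1$ gives $\gamma=s_+$. Otherwise $\delta$ is largest at $\pi/2$. By Lemma~\ref{lem:curve}, the supremum defining $\gamma$ is attained at some $\omega_0$ with $\psi(\omega_0)\le\pi/2$. Since $\gamma>s_+$, we have $\omega_0\ne0$, so $\omega_0$ is interior to $\I$.

Choose $w\in\Omega$ attaining the maximum in \eqref{eq:support} at $\phi=\psi(\omega_0)$. The function $\re(e^{-i\psi}(\gamma P-w))$ is nonnegative on $\I$ and vanishes at $\omega_0$, so its derivative also vanishes there. By \eqref{eq:normal}, $e^{-i\psi}P'$ is purely imaginary, so that derivative is $\psi'\im(e^{-i\psi}(\gamma P-w))$. As $\psi'>0$, we conclude that $\gamma P(\omega_0)=w$.
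\end{proof}

The function $P$ is entire, and the mode $e^{i\omega t}$ grows exactly when $\im\omega<0$.

\begin{lemma}\label{lem:outward}
For each real $\omega_0$ and each $\varrho>1$, there is $\omega$ with $\im\omega<0$ and $P(\omega)=\varrho P(\omega_0)$.
\end{lemma}

\begin{proof}
Starting from $\omega_0$, solve
\[
\dot\omega=\frac{P(\omega)}{P'(\omega)}=\frac{-i}{d+1/\alpha}\Bigl(1+(\lambda-\mu)\frac{p}{1+\mu p}\Bigr).
\]
In the closed lower half-plane $\re p\ge0$. There the bracket has real part at least $1$ and grows at most linearly in $|\omega|$. So the solution exists for all $t\ge0$, and its imaginary part strictly decreases. It satisfies $P(\omega(t))=e^tP(\omega_0)$, and we take $t=\ln\varrho$.
\end{proof}

To pass from linear instability to non-convergence we use the standard cone argument of stable manifold theory.

\begin{lemma}\label{lem:cone}
Let $F$ be a $C^1$ self-map of a Banach space $X$ with $F(0)=0$. Suppose that $DF(0)$ is compact and has an eigenvalue of modulus greater than $1$. Suppose also that the derivative of each iterate $F^j$ has dense range at a dense set of points. Then some orbit does not converge to $0$.
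\end{lemma}

\begin{proof}
Split $X=X_u\oplus X_s$ according to the spectrum of $DF(0)$ outside and inside the closed unit disc. Choose equivalent norms in which $DF(0)$ expands $X_u$ by at least $\varrho_1$ and has norm at most $\varrho_2$ on $X_s$, where $\varrho_1>\varrho_2>1$. Give $X$ the maximum of these norms. On a small closed ball $U$ about $0$, the map $F-DF(0)$ has Lipschitz constant less than $(\varrho_1-\varrho_2)/2$.

Let $\mathcal C=\{v:\norm{v_u}>\norm{v_s}\}$, a nonempty open cone. If two points of $U$ differ by an element of $\mathcal C$, then so do their images, and their distance grows by a factor of at least $\varrho_2$. Hence no two points of the closed set $Z=\{v:F^j(v)\in U\text{ for all }j\ge0\}$ differ by an element of $\mathcal C$.

If every orbit converged to $0$, then by Baire's theorem some $F^{-j}(Z)$ would have nonempty interior. Choose $v$ in this interior at which $DF^j$ has dense range, and choose $v'$ with $DF^j(v)v'\in\mathcal C$. For small $s>0$, the points $F^j(v+sv')$ and $F^j(v)$ lie in $Z$ and differ by an element of $\mathcal C$. This is a contradiction.
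\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take $\alpha_k=\alpha$ throughout. In a two-action game with $A^{kl}=a_{kl}\Pi$, put $v_k=(Q_{k1}-Q_{k2})/(2T_k)$. Then $x_{k1}-x_{k2}=\tanh v_k$ and
\begin{equation}\label{eq:binary}
(I+\lambda\partial)v_k=\frac1{2T_k}\sum_{l\in\Nk}a_{kl}\,\tau_{d_{kl}+\epsilon}\tanh v_l .
\end{equation}
The QRE correspond to constant solutions, and $v=0$ is the uniform profile.

(i) Here $\delta^{kl}(\phi)=\gamma_{kl}|\cos\phi|$, so the coefficients are as stated. With $\xi_k=\tanh v_k$, the QRE are the interior critical points of the even function
\[
\Phi(\xi)=\tfrac18\xi^\top\Gamma\xi-\sum_kT_k\int_0^{\xi_k}\artanh s\,ds,\qquad\xi\in[-1,1]^N .
\]
This function is continuous, and a maximiser $\xi^*$ is interior because $\artanh$ diverges at $\pm1$. The Hessian at $0$ is $\frac14\Gamma-\T$, which has a positive eigenvalue. So $\xi^*\ne0$, and $0,\xi^*,-\xi^*$ give three QRE.

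(ii) Write $\gamma=\delta_{\alpha,d}$ and $\beta=\norm G_2/(2T)$. The hypothesis says that $\gamma>0$ and $\beta>2/\gamma$. Here $s_+=0$ and $\Omega=i[-2,2]$. By Lemma~\ref{lem:tangent}, some $P(\omega_0)$ is purely imaginary with modulus at most $2/\gamma$, and it is nonzero since $|P|\ge1$ on $\R$. By Lemma~\ref{lem:outward}, $P(\omega)^2=-\beta^2$ for some $\omega$ with $\im\omega<0$.

Give agents on the first side delay $2d$ and the others delay $0$. Let $\xi\ne0$ satisfy $G\xi=\norm G_2\,\xi$. Set $v_k=\xi_ke^{i\omega t}$ on the second side and $v_k=\beta P(\omega)^{-1}e^{-i\omega d}\xi_ke^{i\omega t}$ on the first. Substitution shows that this growing mode solves the linearisation of \eqref{eq:binary}.

(iii) By exchanging the ends of an edge, assume $|a|\le|b|$. Arrange $J$ layers of $\Delta/2$ agents in a cycle, where $J\ge4$ is even, and join consecutive layers completely. Each agent has payoff $a\Pi$ and delay $2d$ against the next layer, and payoff $b\Pi$ and no delay against the previous one. States that are constant on layers form an invariant set. On it, with $\beta=\Delta/(4T)>1/\gamma$,
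\begin{equation}\label{eq:ring}
(I+\lambda\partial)v_j=\beta\bigl(a\,\tau_{2d+\epsilon}\tanh v_{j+1}+b\,\tau_\epsilon\tanh v_{j-1}\bigr),\qquad j\in\mathbb Z/J\mathbb Z .
\end{equation}
If $\beta s_+>1$, let $v^*>0$ solve $v^*=\beta s_+\tanh v^*$. Then $v_j=\operatorname{sign}(a+b)^jv^*$ is a second QRE, and we are done. Otherwise $\gamma>s_+$, and Lemma~\ref{lem:tangent} applies. In particular $ab<0$.

\emph{A growing mode.} For $\zeta^J=1$, the mode $v_j=\zeta^je^{i\omega t}$ solves the linearisation of \eqref{eq:ring} if
\begin{equation}\label{eq:char}
P(\omega)=\beta\bigl(a\zeta e^{-i\omega d}+b\bar\zeta e^{i\omega d}\bigr).
\end{equation}
Put $r=|e^{i\omega d}|$. As $\zeta$ runs over the unit circle, the right side traces the boundary of $\beta\Omega_r$, where $\Omega_r=\conv\{ar^{-1}\zeta+br\bar\zeta:|\zeta|=1\}$. For $r\ge1$ the semi-axes of $\Omega_r$ are $|b|r\mp|a|/r$. Both are nondecreasing in $r$, so these sets increase from $\Omega_1=\Omega$.

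Lemmas~\ref{lem:tangent} and \ref{lem:outward} give $\omega_1$ with $\im\omega_1<0$ and $P(\omega_1)=\beta\gamma P(\omega_0)\in\beta\Omega$. Along the ray $\omega=\omega_1-it$, $t\ge0$, we have $|P(\omega)|/r\to\infty$, while $\Omega_r/r$ stays bounded. There is therefore a largest $t$ at which $P(\omega)\in\beta\Omega_r$. At that $t$ the point $P(\omega)$ lies on the boundary, so \eqref{eq:char} holds with $|\zeta|=1$ and $\im\omega<0$. By Hurwitz's theorem, a root with negative imaginary part persists under small changes of $\zeta$. For all large $J$ we may thus take $\zeta^J=1$.

\emph{Non-convergence.} It remains to put \eqref{eq:ring} in the setting of Lemma~\ref{lem:cone}. In each case the growing mode supplies the required eigenvalue.

For the algorithm with $d>0$, let $F$ advance the history $(v(t-2d),\dots,v(t))$ by one step. Its derivative is a block companion matrix. The block acting on the oldest value is $\alpha\beta a\ne0$ times a permutation matrix times a positive diagonal matrix. So $DF$ is invertible everywhere.

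For the algorithm with $d=0$, we have $F(v)=(1-\alpha)v+\alpha R\tanh v$ with $R$ circulant. If $\alpha<1$, take $X=\R^J$. Then $DF$ is invertible where all coordinates are large. If $\alpha=1$, take $X$ to be the range of $R$. As $R$ is normal, $DF(0)$ is invertible on $X$ and keeps all nonzero eigenvalues of $R$. In both cases $\det DF$ is analytic and not identically zero, so it is nonzero on a dense open set. The same holds for $\det DF^j$ by induction, because $F^j$ is locally open wherever its derivative is invertible.

For the flow we have $d>0$. Let $F$ be the time-$2d$ map on $X=C([-2d,0],\R^J)$. It is obtained by solving an ordinary differential equation driven by the history, so it is $C^1$. Its derivative at any point sends $\varphi$ to the solution on $[0,2d]$ of
\[
\dot v=R_0(t)v+R_1(t)\varphi(t-2d),\qquad v(0)=\varphi(0),
\]
where $R_0,R_1$ are continuous and $R_1(t)$ is invertible. This operator is compact by the Arzel\`a--Ascoli theorem. Given a $C^1$ target $v$, set $\varphi(t-2d)=R_1(t)^{-1}(\dot v-R_0v)(t)$. Then modify $\varphi$ near $0$, by an arbitrarily small amount in $L^1$, so that $\varphi(0)=v(0)$. The resulting solution is uniformly close to $v$. Hence $DF$ has dense range everywhere, and so does each $DF^j$.

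In all cases Lemma~\ref{lem:cone} gives a trajectory along which $v\not\to0$.
\end{proof}

\section{Proof of Corollary \ref{cor:explicit}}

For the undelayed flow, $\kappa=\theta=0$ and every claim is immediate. We exclude that case, so that $\kappa>0$ by Lemma~\ref{lem:curve}.

\begin{lemma}\label{lem:theta}
For real $\omega$ we have $(\re P)^2+\theta(\im P)^2\ge1$. If $\theta$ is replaced by a smaller number, the inequality fails for all sufficiently small $\omega>0$.
\end{lemma}

\begin{proof}
From $2\re p=\epsilon|p|^2$ we get $|P|^2-1=(1-\epsilon\alpha)|p|^2/\alpha^2$. Also $P=e^{i\omega d}+\alpha^{-1}e^{i\omega(d+\epsilon)}p$ and $|\sin\omega d|\le d|p|$. For the algorithm, the latter uses $|p|=2|\sin(\omega/2)|$ and $2d\in\mathbb Z$. Thus $|\im P|\le(d+1/\alpha)|p|$, and the ratio of the two sides tends to $1$ as $\omega\to0$, by \eqref{eq:normal}. It follows that
\[
|P|^2-1\ge(1-\theta)(\im P)^2,\qquad\lim_{\omega\to0}\frac{|P|^2-1}{(\im P)^2}=1-\theta,
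\]
which gives both claims.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
The type $(\frac12,-\frac12)$ has coefficient $\kappa$ and $\Omega=i[-1,1]$. By Lemma~\ref{lem:tangent}, $\kappa|P|\le1$ at some zero of $\re P$ in $\I$. At any such zero $h=|P|\,|\sin\psi|$, so $\kappa|P|\ge1$. Since $|P|$ is nondecreasing on $\I$,
\begin{equation}\label{eq:kappa}
\kappa=1/|P(\omega_*)|,\qquad\omega_*=\min\{\omega\in\I:\re P(\omega)=0\}.
\end{equation}

(i) The triangle inequality gives $\delta^{kl}(\phi)\le\delta^{kl}(0)|\cos\phi|+\delta^{kl}(\pi/2)|\sin\phi|$. Together with $h\ge1$, this proves the bound on $\gamma_{kl}$. Lemma~\ref{lem:theta} at $\omega_*$ gives $\kappa^2\le\theta$, and $(1+\alpha d)^{-2}\ge1-2\alpha d$ gives $\theta\le\alpha(\epsilon+2d)$. Centring does not increase operator norms, so the convergence claim follows from Theorem~\ref{thm:main}.

(ii) On a zero-sum edge, $\delta^{kl}(\phi)=2\norm{\At^{kl}}_2|\sin\phi|$. For the algorithm without delay, $P=(e^{i\omega}-1+\alpha)/\alpha$. Hence $\cos\omega_*=1-\alpha$ and $|P(\omega_*)|^2=(2-\alpha)/\alpha$. For the flow, $\re P=\cos\omega d-(\omega/\alpha)\sin\omega d$. Hence $\omega_*d=\vartheta$ and $|P(\omega_*)|=1/\sin\vartheta$. Both values of $\kappa$ now follow from \eqref{eq:kappa}.

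(iii) We have already seen that $\gamma\ge s_+$. Suppose that $\gamma>s_+$. By Lemma~\ref{lem:tangent}, $s_->0$ and $\gamma P(\omega_0)\in\Omega$. At $\omega_0$ we therefore have
\[
(\re P)^2+(s_+/s_-)^2(\im P)^2\le s_+^2/\gamma^2<1,
\]
and Lemma~\ref{lem:theta} forces $s_+^2<\theta s_-^2$.

Conversely, suppose that $s_+^2<\theta s_-^2$. If $s_+=0$, then $\gamma=\kappa s_->0$. If $s_+>0$, Lemma~\ref{lem:theta} shows that $s_+P(\omega)$ lies in the interior of $\Omega$ for small $\omega>0$. By \eqref{eq:support}, $\delta(\psi(\omega))>s_+h(\omega)$, and so $\gamma>s_+$.
\end{proof}

\end{document}
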